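# Quickest Change Detection with Heterogeneous Sensors over an Overloaded Lossy Link: A Phase Transition in the Minimax Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors of unequal quality share a lossy link to a decision maker (DM) that must detect a change in their measurements. When the link cannot carry every packet, the scheduler has to choose between fresh packets and older, more informative ones. We determine the minimax detection delay, over all schedulers and stopping rules, up to an additive constant. We assume Bernoulli losses, Bernoulli sampling at instants known to the DM, known distributions with square-integrable log-likelihood ratios, a non-critical load, and that the best sensors do not overload the link by themselves.

Let $\gamma$ be the required mean time to false alarm and $I^*$ the best information rate. Let $\theta$ be the Kullback–Leibler divergence of the sensor at which the link fills up, and $\kappa$ the tail exponent of the backlog of the better sensors. If the scheduler does not read the measurements and the change does not affect the link, Lorden's minimax delay is $(\log\gamma+\Psi)/I^*+O(1)$. Here $\Psi$ equals $0$, $\log\log\log\gamma$, or $(\theta/\kappa-1)\log\log\gamma$ according as $\theta<\kappa$, $\theta=\kappa$, or $\theta>\kappa$. The term $\Psi$ disappears under Pollak's criterion, when the scheduler may read delivered measurements, or when the change alters the loss probability. Explicit procedures attain these delays. At critical loads the second term has order $\sqrt{\log\gamma}$.

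## I. Introduction

A machine is often monitored by several sensors that report over one wireless link. Lost packets wait for retransmission, so in every slot a scheduler must decide what to send. A packet from a good sensor says more about a fault, but only if it was sampled after the fault began, and the scheduler does not know when that was.

Chaythanya, Baba, Kumar, Chattopadhyay and Sundaresan [1] formulated this trade-off as a problem of quickest change detection (QCD). They proposed two heuristic schedulers and left provably optimal scheduling as an open problem. The question matters most when the link cannot carry everything. This is the case in both multi-sensor experiments of [1], although the analysis there assumes stable queues.

We solve the joint scheduling and detection problem to within a bounded number of slots, at non-critical loads and in the model of Section II. The answer turns on a comparison between an information number and a queueing exponent. On one side of their equality, the conflict between age and information costs $O(1)$ slots. On the other side, its worst-case cost is unbounded for every scheduler that receives no evidence about the change.

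### A. Related Literature

For i.i.d. observations, CUSUM is exactly optimal under Lorden's criterion [2], [4]. The minimax delays of Lorden and Pollak [3] then both equal $(\log\gamma)/I+O(1)$. Lai [5] extended the first-order theory to dependent data, and [1] applies that theory to stable queues. A Bayesian problem with network delays appears in [6].

In QCD with sampling control [7], [8], the DM chooses which current observation to take. There is no backlog, so the age of a sample plays no role. Terms of order $\log\log\gamma$ are familiar as the cost of estimating unknown post-change parameters; see the survey [9]. Here all distributions are known. Work on the age of information proves the optimality of newest-first service for age metrics [10] and relates age to the detection of status changes [11]. We know of no earlier optimality result for scheduling queued heterogeneous samples under a false alarm constraint in overload.

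We borrow several tools. Weighting the hypotheses in a CUSUM statistic is a standard route to second-order optimality [12]; our weights depend on the backlog. Our lower bounds use history-dependent change points, as do Ritov [13] and Moustakides [14]. Lemma 7 adapts Lai's change of measure [5], and Lemma 2 collects classical random walk estimates [15].

### Our Contributions

All results hold under Assumptions 1 and 2 below.

1. At non-critical loads we find the minimax delay up to $O(1)$, under both criteria and for schedulers with or without access to delivered measurements (Theorem 1). At critical loads we find the order of the second term (Theorem 2).
2. We attain these delays with a truncated stack at the transmitter and a CUSUM rule whose head start depends on the stack size (Section IV).
3. We prove matching lower bounds that cover randomized and time-varying schedulers (Section V).
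4. We show that, in overload, last-come-first-served (LCFS) service and the heuristics of [1] with fixed parameters are not even first-order optimal. If the link is unaffected by the change and $\theta>\kappa$, neither is strict priority under Lorden's criterion (Theorem 3).

## II. System Model and Notation

There are $L$ sensors, slots $k=1,2,\dots$, and an unknown change point $\nu\in\{0,1,\dots\}$.

- $A_{k,i}\sim\mathrm{Bernoulli}(r_i)$ indicates that sensor $i$ takes a sample in slot $k$. Each sample forms one packet.
- The sample $X_{k,i}$ has density $f_{0,i}$ if $k\le\nu$ and $f_{1,i}$ otherwise. Its log-likelihood ratio is $\lambda_{k,i}=\log(f_{1,i}/f_{0,i})(X_{k,i})$, with post-change mean $I_i$. We put $I_{\max}=\max_iI_i$.
- $Y_k$ indicates that the transmission in slot $k$ succeeds. It is $\mathrm{Bernoulli}(p_0)$ if $k\le\nu$ and $\mathrm{Bernoulli}(p_1)$ otherwise. Its log-likelihood ratio is $\lambda^Y_k$, with post-change mean $I(p_1,p_0)$.
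- $\omega_k$ is a uniform variable available for randomization.

All these variables are independent. We call $(A_k,Y_k,\omega_k)_{k\ge1}$ the *traffic*. The underlying law is $\mathbb P_\nu$, and $\mathbb P_\infty$ is the law with no change.

**Assumption 1.** The numbers $r_i,p_0,p_1$ lie in $(0,1)$. The densities $f_{0,i},f_{1,i}$ are mutually absolutely continuous, $I_i>0$, and $\lambda_{k,i}$ has a finite second moment under $f_{1,i}$.

Buffers are unbounded and initially empty. In slot $k$ the scheduler sends either one undelivered packet, sampled in slot $k$ or earlier, or a dummy packet. The DM's information $\mathcal F_n$ consists of the traffic up to slot $n$ and the measurements delivered by then.

A scheduler is *blind* if its choice in slot $k$ depends only on $(A_1^k,Y_1^{k-1},\omega_1^k)$. It is *aware* if it may also use $\mathcal F_{k-1}$. All schedulers in [1] are blind.

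Apart from dropping stability, this model differs from that of [1] in three ways. A packet can be sent in the slot in which it is sampled, the link is probed in every slot, and the DM learns the sampling instants as they occur.

A *procedure* is a scheduler, defined for all slots, together with an $\mathcal F_n$-stopping time $T\ge1$. Its Lorden and Pollak delays are
$$\mathrm{ESADD}=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu)^+\mid\mathcal F_\nu],\qquad \mathrm{CADD}=\sup_{\nu\ge0}\mathbb E_\nu[T-\nu\mid T>\nu].$$
Let $J_L^{b}(\gamma)$ and $J_L^{a}(\gamma)$ be the infima of ESADD over blind and aware procedures with $\mathbb E_\infty T\ge\gamma$. Define $J_P^{b}(\gamma)$ and $J_P^{a}(\gamma)$ in the same way from CADD. Of these four values, $J_L^b$ is the largest and $J_P^a$ the smallest.

Fill the link with sensors in decreasing order of $I_i$. It becomes full at the level
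$$\theta=\min\Big\{t\ge0:\sum_{i:I_i>t}r_i\le p_1\Big\}.$$
Call a sensor and its packets *strong*, *marginal* or *weak* according as $I_i>\theta$, $I_i=\theta$ or $I_i<\theta$. Let $\mathcal H$ be the set of strong sensors, and put $r_H=\sum_{i\in\mathcal H}r_i\le p_1$. The load is *critical* if $r_H=p_1$.

We have $\theta>0$ exactly when the link is overloaded, that is, when $\sum_ir_i>p_1$. In that case the strong and marginal sensors together have rate greater than $p_1$. The resulting information rate is
$$I^*=I(p_1,p_0)+\theta p_1+\sum_{i\in\mathcal H}r_i(I_i-\theta).$$

**Assumption 2.** $\mathcal H\neq\emptyset$. Equivalently, the sensors with the largest $I_i$ have total rate at most $p_1$.

Put $A^H_k=\sum_{i\in\mathcal H}A_{k,i}$ and
$$N_n=\sum_{k\le n}(A_k^H-Y_k),\qquad q_{m,n}=\max_{m\le j\le n}(N_n-N_j),\qquad q_n=q_{0,n}.$$
Under any scheduler, at least $q_{m,n}$ strong packets sampled in $(m,n]$ are undelivered at the end of slot $n$. If $r_H<p_1$, let $\kappa$ be the unique positive root of
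$$(1-p_1+p_1e^{-\kappa})\prod_{i\in\mathcal H}(1-r_i+r_ie^{\kappa})=1.$$
For a single strong sensor of rate $r$, this gives $e^\kappa=p_1(1-r)/(r(1-p_1))$.

Throughout, $\gamma$ is large and $D=(\log\gamma)/I^*$. The constants $C,c>0$ and $\rho\in(0,1)$ depend only on the model and may change from line to line.

## III. The Minimax Delay

### A. Log likelihood ratio analysis

The identity of the packet delivered in a slot is determined by earlier observations and the current traffic. Given these, its value has its original law. The log-likelihood ratio of $\mathbb P_\nu$ against $\mathbb P_\infty$ on $\mathcal F_n$ is therefore
$$\ell_{\nu,n}=\sum_{k=\nu+1}^n\lambda_k^Y+\sum\lambda_{k,i},$$
where the second sum is over packets sampled after $\nu$ and delivered by $n$. Let $K_{\nu,n}$ be obtained by replacing each term with its post-change mean. Under $\mathbb P_\nu$, the difference $\ell_{\nu,n}-K_{\nu,n}$ is a martingale whose increments have bounded conditional variance.

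A scheduler can lose information in two ways.

- $U_{\nu,n}$ counts *wasted slots*: slots $k\in(\nu,n]$ with $Y_k=1$ in which no packet sampled after $\nu$ is delivered.
- $V_{\nu,n}$ counts *missing packets*: strong packets sampled in $(\nu,n]$ and not delivered by $n$.

Put $\delta=\frac12\min_{i\in\mathcal H}(I_i-\theta)$ and
$$\bar K_{\nu,n}=\sum_{k=\nu+1}^n\Big(I(p_1,p_0)+\theta Y_k+\sum_{i\in\mathcal H}(I_i-\theta)A_{k,i}\Big).$$
Under $\mathbb P_\nu$ this is a random walk with bounded steps of mean $I^*$.

**Lemma 1.** Every scheduler satisfies $K_{\nu,n}\le\bar K_{\nu,n}-\theta U_{\nu,n}-2\delta V_{\nu,n}$. If weak packets are never sent, then also $K_{\nu,n}\ge\bar K_{\nu,n}-\theta U_{\nu,n}-I_{\max}V_{\nu,n}$.

*Proof.* Exactly $\sum_{k=\nu+1}^nY_k-U_{\nu,n}$ post-change packets are delivered by $n$. Write the contribution of each as $\theta+(I_i-\theta)$. The second part is zero for marginal packets and negative for weak ones. For strong packets it lies in $[2\delta,I_{\max}]$. ∎

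**Lemma 2.** Let $r_H<p_1$. There are constants $c_1,c_2$ such that, under $\mathbb P_0$ and for integers $b\ge1$:

1. $\mathbb P(N_n\ge0)\le\rho^n$;
2. $\mathbb P(q_n\ge b)\le e^{-\kappa b}$ and $\sum_n\mathbb P(N_n\ge b)\le Ce^{-\kappa b}$;
3. $\mathbb P(q_n\ge b)\ge ce^{-\kappa b}$ whenever $n\ge c_1b$;
4. $\mathbb E\min\{n:q_n\ge b\}\le c_2e^{\kappa b}$.

*Proof.* See Appendix A. ∎

### B. Asymptotic analysis

Define
$$\Psi(\gamma)=\begin{cases}0,&\theta<\kappa,\\ \log\log\log\gamma,&\theta=\kappa,\\ (\theta/\kappa-1)\log\log\gamma,&\theta>\kappa.\end{cases}$$

**Theorem 1 (Non-critical load).** Let Assumptions 1 and 2 hold, and let $r_H<p_1$. As $\gamma\to\infty$,
$$I^*J_L^b(\gamma)=\begin{cases}\log\gamma+\Psi(\gamma)+O(1),&p_0=p_1,\\ \log\gamma+O(1),&p_0\ne p_1.\end{cases}$$
For all $p_0,p_1$, each of $J_L^a$, $J_P^b$ and $J_P^a$ equals $(\log\gamma)/I^*+O(1)$.

**Theorem 2 (Critical load).** Let Assumptions 1 and 2 hold, and let $r_H=p_1$. For large $\gamma$, all four minimax delays lie between $D+c\sqrt D$ and $D+C\sqrt D$.

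Both theorems follow from Propositions 1 and 2 below.

**Discussion 1.** Detection takes about $D$ slots. Within that time the strong backlog typically reaches $B\approx\kappa^{-1}\log D$, so the scheduler must be willing to serve a backlog of that size.

Suppose the change occurs when the backlog is $b$. Each stale packet then displaces a marginal one, and $\theta b$ units of information are lost. The DM can repay this loss by giving that candidate change point a head start of $\theta b$. Doing so multiplies the candidate's false alarm contribution by $e^{\theta b}$, and such backlogs have frequency about $e^{-\kappa b}$. The threshold must therefore rise by
$$\log\sum_{b\le B}e^{(\theta-\kappa)b}=\Psi(\gamma)+O(1).$$
A scheduler with any steady source of evidence about the change avoids this cost, because it can keep the backlog short until the evidence appears.

## IV. The Look-Back Stack Policy

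The policy has a depth sequence $B_k$ and acts as follows in slot $k$.

1. Push the new strong packets onto a stack, in a fixed order of sensors.
2. Send the top of the stack. If the stack is empty, send the newest undelivered marginal packet, or a dummy if there is none.
3. At the end of the slot, discard all but the top $B_k$ packets of the stack.

Let $W_k$ be the stack size after step 3, with $W_0=0$.

We use either a *fixed depth* $B_k=B$ or the *adaptive depth*
$$B_k=\lfloor\Pi_k/(2\theta+1)\rfloor,\qquad\Pi_k=(\Pi_{k-1}+\eta_k)^+,\qquad\Pi_0=0.$$
If $p_0\neq p_1$, take $\eta_k=\lambda^Y_k$; this scheduler is blind. If $p_0=p_1$, take $\eta_k=\lambda_{k,i}$ when a strong packet of sensor $i$ is both sampled and delivered in slot $k$, and $\eta_k=0$ otherwise; this scheduler is aware.

In both cases $\eta_k$ is a fixed function of the variables of slot $k$. It satisfies $\mathbb E_\infty e^{\eta_k}=1$ and $\mathbb E_0e^{-\eta_k/2}<1$.

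For $a\ge0$, the DM uses the CUSUM rule with head start $aW_k$:
$$T(a,h)=\inf\Big\{n\ge1:\max_{0\le k\le n}(aW_k+\ell_{k,n})\ge h\Big\}.$$

**Lemma 3.** If $\mathbb E_\infty e^{aW_k}\le M$ for all $k$ and $h=\log(4M\gamma)$, then $\mathbb E_\infty T(a,h)\ge\gamma$.

*Proof.* Under $\mathbb P_\infty$, the sum $\sum_{k=0}^ne^{aW_k+\ell_{k,n}}$ is a submartingale with mean at most $(n+1)M$. Doob's inequality gives $\mathbb P_\infty(T\le n)\le(n+1)/(4\gamma)$. Hence $\mathbb E_\infty T\ge\sum_{j\ge1}(1-j/(4\gamma))^+\ge2\gamma-1\ge\gamma$. ∎

**Lemma 4.** Under the look-back stack policy, let $x>0$ be $\mathcal F_\nu$-measurable. Put $\tau=\inf\{n\ge1:\ell_{\nu,\nu+n}\ge x\}$ and $t=\mathbb E_\nu[\tau\mid\mathcal F_\nu]$. Then $t<\infty$ and
$$I^*t\le x+\theta W_\nu+C+R,$$
where

- (a) $R=Ce^{-\kappa B}t$ for fixed depth $B$, if $r_H<p_1$;
- (b) $R=0$ for adaptive depth, if $r_H<p_1$;
- (c) $R=C(B+t/B)$ for fixed depth $B\ge1$, if $r_H=p_1$.

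*Proof sketch.* Apply Lemma 1 at time $\nu+\tau$. Stale strong packets waste at most $W_\nu$ slots. The other losses come from the overshoot, the final backlog and the discarded packets. See Appendix B. ∎

**Proposition 1 (Upper bounds).** Each of the following procedures has $\mathbb E_\infty T\ge\gamma$. In (a)–(c), assume $r_H<p_1$.

- (a) Let $p_0=p_1$, $B=\lceil\kappa^{-1}\log D\rceil$ and $M=\sum_{b=0}^Be^{(\theta-\kappa)b}$. Fixed depth $B$ with $T(\theta,\log 4M\gamma)$ gives $I^*\,\mathrm{ESADD}\le\log\gamma+\Psi(\gamma)+C$.
- (b) Adaptive depth with $T(\theta,\log8\gamma)$ gives $I^*\,\mathrm{ESADD}\le\log\gamma+C$.
- (c) Let $p_0=p_1$. The depth in (a) with $T(0,\log4\gamma)$ gives $I^*\,\mathrm{CADD}\le\log\gamma+C$.
- (d) Let $r_H=p_1$. Fixed depth $\lceil\sqrt D\rceil$ with $T(0,\log4\gamma)$ gives $\mathrm{ESADD}\le D+C\sqrt D$.

*Proof.* See Appendix C. ∎

## V. Lower Bounds for Arbitrary Schedulers

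### A. Weighted change points

Fix any procedure, blind or aware, with $\mathbb E_\infty T\ge\gamma$ and finite CADD. Choose $n_0$ so that $\bar T=T\wedge n_0$ satisfies $\mathbb E_\infty\bar T\ge\gamma/2$.

A *weight* is a sequence $w_\nu\in[0,1]$, where $w_\nu$ is a function of $(A_1^\nu,Y_1^\nu)$. It defines a joint law $\mathbb Q^w$ of the change point and the observations through
$$\mathbb E^w\phi=\frac1{Z_w}\sum_{\nu\ge0}\mathbb E_\nu[w_\nu\phi_\nu;\bar T>\nu],\qquad Z_w=\sum_{\nu\ge0}\mathbb E_\infty[w_\nu;\bar T>\nu].$$
We always have $\mathbb E^w[T-\nu]\le\mathrm{ESADD}$. For the weight $w\equiv1$ we have $\mathbb E^1[T-\nu]\le\mathrm{CADD}$ and $Z_1\ge\gamma/2$. From now on, $U=U_{\nu,T}$ and $V=V_{\nu,T}$.

To reach $O(1)$ accuracy we need to locate the change point in hindsight, whatever the scheduler does. For this purpose, *mark* each strong packet independently with probability $\varepsilon=\delta/I_{\max}$. Let $\mathcal G_n$ contain $\mathcal F_n$, the marks up to $n$, and the values of all marked packets sampled by $n$. The procedure itself does not see the marks.

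**Lemma 5.** Let $g_\nu\ge0$ be $\mathcal G_T$-measurable, with $\sum_{\nu<T}g_\nu\le1$. Then
$$I^*\,\mathbb E^w[T-\nu]\ge\log Z_w+\mathbb E^w\big[\theta U+\delta V+\log(g_\nu/w_\nu)\big].$$

**Lemma 6.** Let $w_\nu=0$ for $\nu<m$. For $\nu\ge m$, let $w_\nu$ be a fixed function of $(A_k,Y_k)_{\nu-m<k\le\nu}$ that is nondecreasing in the arrivals. Put $\bar w=\mathbb E_\infty w_m$, and suppose $m\le\bar w\gamma/4$. Then $Z_w\ge\bar wZ_1/2$ and
$$I^*\,\mathbb E^w[T-\nu]\ge\log(\bar w\gamma)+\mathbb E^w[\theta U+\delta V-\log w_\nu]-C.$$

Taking $m=0$ and $w\equiv1$ gives
$$I^*\,\mathbb E^1[T-\nu]\ge\log\gamma+\delta\,\mathbb E^1V-C.\tag{1}$$

**Lemma 7.** For integers $n\ge1$ and real $y>0$,
$$\mathbb Q^w(T-\nu\le n)\le ne^{I^*n+y}/Z_w+Cn/y^2.\tag{2}$$
Let $\mathcal E=\{|T-\nu-D|\le D/10\}$. If $Z_w\ge\gamma/D^2$ and $\mathbb E^w[T-\nu]\le D+D^{3/4}$, then $\mathbb Q^w(\mathcal E^c)\le CD^{-1/4}$.

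Lemmas 5–7 are proved in Appendix D. They hold at critical loads too.

### B. The cost of blind scheduling

**Proposition 2 (Lower bounds).** Consider procedures with $\mathbb E_\infty T\ge\gamma$.

- (a) Every procedure has $I^*\,\mathrm{CADD}\ge\log\gamma-C$.
- (b) If $r_H<p_1$ and $p_0=p_1$, every blind procedure has $I^*\,\mathrm{ESADD}\ge\log\gamma+\Psi(\gamma)-C$.
- (c) If $r_H=p_1$, every procedure has $\mathrm{CADD}\ge D+c\sqrt D$.

*Proof sketch.* Inequality (1) proves (a), and hence (b) for $\theta<\kappa$.

For $\theta>\kappa$, divide time into blocks whose length is a small multiple of $D$. In each block, choose one candidate change point at which the expected backlog is at least $\kappa^{-1}\log D-C$. A backlogged packet that is served promptly wastes a slot for this candidate. One that is not served promptly is missing for several earlier candidates. Either way it costs at least $\theta$. Restricting attention to one candidate per block loses $\log D+O(1)$, which leaves $(\theta/\kappa-1)\log D$.

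Appendix E gives this argument in full. Appendix F treats $\theta=\kappa$, and Appendix G proves (c). ∎

## VI. Discussion of Existing Policies

Say that a scheduler has *look-back at most $j$* if it never sends a packet while $j$ or more packets, each sampled at least $j$ slots after it, are undelivered. Three policies from [1] have this property.

- LCFS has it with $j=1$.
- The look-back window policy has it with $j$ equal to the window size.
- The discounted-information policy sends the packet maximizing $\alpha^{\text{age}}I_i$, for a fixed $\alpha<1$. It has the property whenever $\alpha^jI_{\max}<\min_iI_i$.

At the other extreme, a scheduler has *strict priority* if it sends a strong packet whenever one is undelivered. The rule "most informative packet first" is an example.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\sum_ir_i>p_1$. The following hold for large $\gamma$ and every stopping rule with $\mathbb E_\infty T\ge\gamma$.

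- (a) For each fixed $j$ there is $\epsilon_j>0$ such that look-back at most $j$ implies $\mathrm{CADD}\ge(1+\epsilon_j)D$.
- (b) If $p_0=p_1$, $r_H<p_1$ and $\theta>\kappa$, strict priority implies $\mathrm{ESADD}\ge(1+c)D$.

*Proof.* See Appendix H. ∎

**Discussion 2.** Under the conditions of (b), both bounded look-back and strict priority lose a constant factor. A stack of depth about $\kappa^{-1}\log\log\gamma$ is within a constant number of slots of the best blind procedure.

Both multi-sensor experiments of [1] satisfy these conditions. Pairing the listed rates and variances in order gives $(\theta,\kappa)\approx(3.13,\,0.32)$ for Fig. 5 of [1] and $(5.56,\,3.06)$ for Fig. 6. Our results are asymptotic and do not rank policies at the particular thresholds simulated there.

## VII. Conclusion

Under Assumptions 1 and 2 and at non-critical loads, we have determined the minimax delay of joint scheduling and detection up to a constant. For a blind scheduler on a link unaffected by the change, Lorden's delay has a phase transition at $\theta=\kappa$. From that point on it exceeds Pollak's delay by an unbounded amount. Any change in the loss probability, or access to delivered measurements, removes the gap.

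We have not identified the $O(1)$ term or the constant at critical loads. Sensor-dependent loss probabilities and sampling instants hidden from the DM also remain to be studied.

## Appendix A: Proof of Lemma 2

The steps of $N$ lie in $\{-1,\dots,L\}$ and satisfy $\mathbb Ee^{\kappa N_1}=1$. Part 1 is Chernoff's bound with $\rho=\mathbb Ee^{\kappa N_1/2}<1$.

By time reversal, $q_n$ has the law of $\max_{j\le n}N_j$. The martingale $e^{\kappa N_n}$ gives $\mathbb P(\sup_nN_n\ge b)\le e^{-\kappa b}$. On first entering $[b,\infty)$, the walk is below $b+L$. Its expected number of visits from then on is thus at most $\sum_{n\ge0}\mathbb P(N_n\ge-L)<\infty$. This proves part 2.

Tilt the step law by $e^{\kappa N_1}$. The tilted walk has drift $\tilde\mu>0$, so it reaches $b$ in expected time at most $(b+L)/\tilde\mu$. With $c_1=2(1+L)/\tilde\mu$, it does so by time $c_1b$ with probability at least $1/2$. Undoing the tilt gives probability at least $\frac12e^{-\kappa(b+L)}$. This proves part 3.

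Finally, $q_n-N_n$ counts the reflections of $q$ at zero. Hence $e^{\kappa q_n}-(1-e^{-\kappa})(q_n-N_n)$ is a martingale. Stop it at $\sigma\wedge n$, where $\sigma=\min\{k:q_k\ge b\}$, to get
$$(1-e^{-\kappa})(p_1-r_H)\,\mathbb E[\sigma\wedge n]\le e^{\kappa(b+L)}.$$
Letting $n\to\infty$ proves part 4. ∎

## Appendix B: Proof of Lemma 4

Work under $\mathbb P_\nu(\cdot\mid\mathcal F_\nu)$ and count slots from $\nu$. Thus $\ell_n,N_n,q_n,U_n,V_n$ refer to the interval $(\nu,\nu+n]$.

The joint law of the observations is unchanged if each post-change value is drawn when its packet is delivered. So draw an independent post-change log-likelihood ratio $\lambda'_{n,i}$ for every slot $n$ and sensor $i$. Use it if a post-change packet of sensor $i$ is delivered in slot $n$.

Put $\Gamma_n=|\lambda_n^Y|+\sum_i|\lambda'_{n,i}|$. Then $|\ell_n-\ell_{n-1}|\le\Gamma_n$ and $\mathbb E\Gamma_n^2<\infty$. The triples $(A_n,Y_n,\Gamma_n)$ are i.i.d., and each is independent of the past.

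**Step 1: time spent near the threshold.** In every slot, with probability bounded below, a strong packet is both sampled and delivered. Hence each increment of $\ell$ has conditional mean at least some constant $\mu>0$.

Choose $M_0$ with $\mathbb E(\Gamma_1-M_0)^+\le\mu/2$. The increments truncated above at $M_0$ have conditional mean at least $\mu/2$. By optional stopping, $\ell$ gains an amount $y$ within expected time $2(y+M_0)/\mu$ from any stopping time. In particular $t<\infty$.

Put $x_n=x-\ell_n$. Starting from the first $n$ with $x_n\le y$, we obtain
$$\sum_{n\ge0}\mathbb P(n<\tau,\ x_n\le y)\le C(1+y),\qquad y\ge0.\tag{3}$$

**Step 2: overshoot and final backlog.** We have
$$\ell_\tau-x\le\sum_{n<\tau}\Gamma_{n+1}\mathbf 1\{x_n\le\Gamma_{n+1}\}.$$
Independence and (3) give $\mathbb E\ell_\tau\le x+C\,\mathbb E[\Gamma_1(1+\Gamma_1)]\le x+C$.

Similarly,
$$q_\tau\le\sum_{j\ge1}\sum_{n<\tau}(N_{n+j}-N_n)^+\,\mathbf 1\{x_n\le\Gamma_{n+1}+\dots+\Gamma_{n+j}\}.$$
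If $r_H<p_1$, then (3), the Cauchy–Schwarz inequality and Lemma 2(1) give
$$\mathbb Eq_\tau\le C\sum_j\mathbb E\big[N_j^+(1+\Gamma_1+\dots+\Gamma_j)\big]\le C\sum_jj^2\rho^{j/2}\le C.\tag{4}$$

**Step 3: information balance.** Let $W'_n$ be the number of post-change packets in the stack. They lie above all older packets, so
$$W_n'=\min\{(W'_{n-1}+A_n^H-Y_n)^+,B_n\}\le q_n.$$
Let $\Delta$ be the number of post-change packets discarded by time $\tau$. Then $V_\tau=\Delta+W'_\tau$.

Suppose $\theta>0$. At most $W_\nu$ wasted slots serve stale strong packets. Let $U'$ count the other wasted slots up to $\tau$. In the last of these, say slot $n$, no post-change strong or marginal packet is waiting. All such packets sampled by $n$ have been delivered or discarded, so their number $\Sigma_n$ is at most $\sum_{k\le n}Y_k-U'+\Delta$. Therefore
$$U'\le\Delta+\sup_{n\ge0}\Big(\sum_{k\le n}Y_k-\Sigma_n\Big).$$
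This walk has bounded steps and negative drift, so its supremum has finite mean. Thus $\theta\,\mathbb EU_\tau\le\theta(W_\nu+\mathbb E\Delta)+C$. The same bound is trivial when $\theta=0$.

By optional stopping, $\mathbb E\ell_\tau=\mathbb EK_\tau$ and $\mathbb E\bar K_\tau=I^*t$. Lemma 1 now gives
$$I^*t\le x+\theta W_\nu+C\,(1+\mathbb E\Delta+\mathbb EW'_\tau).$$
In cases (a) and (b), $\mathbb EW'_\tau\le C$ by (4). In case (c), $W'_\tau\le B$. It remains to bound $\mathbb E\Delta$.

**Step 4: discarded packets.**

(a) At most $L$ packets are discarded per slot, and a post-change packet is discarded in slot $n$ only if $q_n>B$. Hence
$$\Delta\le L\sum_{j<\tau}\#\{n>j:N_n-N_j>B\}.$$
Independence and Lemma 2(2) give $\mathbb E\Delta\le Ce^{-\kappa B}t$.

(b) At most $Ln$ post-change packets are discarded in slot $n$, and only if $(2\theta+1)q_n>\Pi_n\ge\eta_1+\dots+\eta_n$. For any $\zeta>0$, this event has probability at most
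$$\big(e^{\zeta/2}\,\mathbb E_0e^{-\eta_1/2}\big)^n+e^{-\kappa\zeta n/(2\theta+1)}.$$
For small $\zeta$ both terms decay geometrically. So $\mathbb E\Delta\le C$.

(c) Put $z_n=W'_{n-1}+A_n^H-Y_n$. Exactly $(z_n-B)^+$ post-change packets are discarded in slot $n$, and $z_n^2\ge(W_n')^2+2B(z_n-B)^+$. Since $r_H=p_1$, the conditional mean of $z_n^2$ is at most $(W'_{n-1})^2+L^2$. Summing up to $\tau$ gives $2B\,\mathbb E\Delta\le L^2t$. ∎

## Appendix C: Proof of Proposition 1

On $\{T(a,h)>\nu\}$, the quantity $x=h-aW_\nu$ is positive and $T-\nu\le\tau$. When $a=\theta$, we have $x+\theta W_\nu=h$ in Lemma 4.

(a) Since $W_k\le\min(B,q_k)$ and $p_0=p_1$, Lemma 2(2) gives $\mathbb E_\infty e^{\theta W_k}\le M$. So Lemma 3 applies. Lemma 4(a) gives $(I^*-C/D)\,\mathrm{ESADD}\le\log(4M\gamma)+C$. The claim follows because $\log M=\Psi(\gamma)+O(1)$.

(b) Time reversal and the martingale $e^{\eta_1+\dots+\eta_n}$ give $\mathbb P_\infty(\Pi_k\ge y)\le e^{-y}$. Hence $\mathbb E_\infty e^{\theta W_k}\le\mathbb E_\infty e^{\Pi_k/2}\le2$. Apply Lemmas 3 and 4(b).

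(c) By Lemmas 3 and 4(a), it suffices to show that $\mathbb E_\infty[W_\nu\mid T>\nu]\le C$ for all $\nu$.

In each slot a fresh strong packet is delivered with probability bounded below. Therefore $\mathbb E_\infty[e^{\ell_{k,n}/2}\mid\mathcal F_k]\le\rho^{n-k}$. Take $\rho<1$ large enough that Lemma 2(1) also holds, and put $u_n=\mathbb P_\infty(T>n)$. If $T=n$, then $\ell_{k,n}\ge h$ and $T>k$ for some $k<n$. Hence
$$u_{n-1}-u_n\le e^{-h/2}\sum_{j=1}^n\rho^ju_{n-j}.$$

We claim that $u_n\ge\sqrt\rho\,u_{n-1}$. If this holds at all earlier indices, the right side above is at most $e^{-h/2}u_{n-1}/(1-\sqrt\rho)$. For large $h$ this is at most $(1-\sqrt\rho)u_{n-1}$, which completes the induction.

Finally, $W_\nu\le q_\nu\le\sum_{j=1}^\nu(N_\nu-N_{\nu-j})^+$, so
$$\mathbb E_\infty[W_\nu;T>\nu]\le\sum_{j=1}^\nu u_{\nu-j}\,\mathbb EN_j^+\le u_\nu\sum_{j\ge1}Lj\rho^{j/2}\le Cu_\nu.$$

(d) Lemma 3 applies with $M=1$. Lemma 4(c) and $W_\nu\le B$ give $(I^*-C/\sqrt D)\,\mathrm{ESADD}\le\log\gamma+C\sqrt D$. ∎

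## Appendix D: Proofs of Lemmas 5–7

**Proof of Lemma 5.** Let $\ell^+_{\nu,n}$ be the log-likelihood ratio on $\mathcal G_n$. It equals $\ell_{\nu,n}$ plus the log-likelihood ratios of the marked missing packets. Its compensator under $\mathbb P_\nu$ is $K_{\nu,n}$ plus the sum of $I_i$ over those packets.

The marks are independent of $\mathcal F_\infty$. So at time $T$ this extra sum has conditional mean at most $\varepsilon I_{\max}V=\delta V$. Optional stopping and Lemma 1 give
$$\mathbb E^w\ell^+_{\nu,T}\le I^*\,\mathbb E^w[T-\nu]-\mathbb E^w[\theta U+\delta V].$$
On the other hand, changing measure at time $T$ gives
$$\mathbb E^w\Big[\frac{g_\nu}{w_\nu}e^{-\ell^+_{\nu,T}}\Big]\le\frac1{Z_w}\mathbb E_\infty\Big[\sum_{\nu<T}g_\nu;\,T<\infty\Big]\le\frac1{Z_w}.$$
By Jensen's inequality, $\mathbb E^w\ell^+_{\nu,T}\ge\log Z_w+\mathbb E^w\log(g_\nu/w_\nu)$. Combine the two bounds. ∎

**Proof of Lemma 6.** For $\nu\ge m$, the weight $w_\nu$ is independent of $\{\bar T>\nu-m\}$ under $\mathbb P_\infty$. At most $m$ values of $\nu$ satisfy $\nu-m<\bar T\le\nu$. Hence $Z_w\ge\bar wZ_1-m\ge\bar wZ_1/2$.

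Let $S_n$ be the sum of $\lambda_{k,i}$ over the marked packets sampled by $n$. Define
$$R_\nu=\#\{0\le k\le T:S_k\le S_\nu\},\qquad g_\nu=1/(2R_\nu^2).$$
The index with the $j$th smallest value of $S$ has $R_\nu\ge j$. So $\sum_{\nu<T}g_\nu\le\pi^2/12<1$. By Lemma 5 and Jensen's inequality, it suffices to show that $\mathbb E^wR_\nu\le C$.

Put $\beta_i=\int\sqrt{f_{0,i}f_{1,i}}<1$ and
$$\psi_k=\prod_{i\in\mathcal H}(1-\varepsilon+\varepsilon\beta_i)^{A_{k,i}},\qquad\rho=\mathbb E\psi_k<1.$$
Given the traffic, $\psi_k$ is the mean of $e^{(S_k-S_{k-1})/2}$ before the change. It is also the mean of $e^{-(S_k-S_{k-1})/2}$ after the change. Markov's inequality therefore gives $\mathbb Q^w(S_{\nu+j}\le S_\nu)\le\rho^j$.

For earlier indices we use Harris's inequality [16]: a bounded nondecreasing function and a bounded nonincreasing function of independent variables are nonpositively correlated. Apply it to $w_\nu$ and $\prod_k\psi_k$, conditionally on the $Y_k$. For $\nu\ge j\vee m$, this gives
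$$\begin{aligned}\mathbb E_\infty[w_\nu;\,S_{\nu-j}\le S_\nu,\ \bar T>\nu]&\le\mathbb P_\infty\big(\bar T>\nu-(j\vee m)\big)\,\mathbb E_\infty\Big[w_\nu\prod_{k=\nu-j+1}^{\nu}\psi_k\Big]\\&\le\mathbb P_\infty\big(\bar T>\nu-(j\vee m)\big)\,\bar w\rho^j.\end{aligned}$$
Sum over $\nu$ and divide by $Z_w$ to get $\mathbb Q^w(\nu\ge j,\ S_{\nu-j}\le S_\nu)\le2\rho^j$. Thus $\mathbb E^wR_\nu\le1+3\sum_{j\ge1}\rho^j$. ∎

**Proof of Lemma 7.** By Lemma 1,
$$\ell_{\nu,\nu+n}-I^*n\le(\ell_{\nu,\nu+n}-K_{\nu,\nu+n})+(\bar K_{\nu,\nu+n}-I^*n).$$
Given $\mathcal F_\nu$, the right side has mean zero and variance at most $Cn$. It exceeds $y$ with probability at most $Cn/y^2$. Changing measure on the complementary event gives
$$\mathbb P_\nu(T\le\nu+n\mid\mathcal F_\nu)\le e^{I^*n+y}\,\mathbb P_\infty(T\le\nu+n\mid\mathcal F_\nu)+Cn/y^2.$$
Since $w_\nu\le1$ and $\sum_\nu\mathbb P_\infty(\nu<T\le\nu+n)\le n$, inequality (2) follows.

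For the second claim, take $n=\lfloor D-D^{3/4}\rfloor$ and $y=I^*D^{3/4}/2$. The right side of (2) is then $O(D^{-1/2})$, so $\mathbb E^w(D-T+\nu)^+\le CD^{3/4}$. Together with the assumed bound on the mean, this gives $\mathbb E^w|T-\nu-D|\le CD^{3/4}$. Apply Markov's inequality. ∎

## Appendix E: Proof of Proposition 2(b) for $\theta>\kappa$

Here and in Appendix F we may assume $\mathrm{ESADD}\le D+D^{3/4}$, since otherwise there is nothing to prove.

The scheduler is blind, so all delivery times are functions of the traffic. Because $p_0=p_1$, the law of the traffic does not depend on $\nu$. This gives the following property.

**(B)** The whole traffic sequence, all delivery times, and any $\mathcal F_\nu$-measurable variable have the same joint law under $\mathbb P_\nu$ and $\mathbb P_\infty$.

**Step 1: one candidate per block.** Put $s=\lfloor D/(4(\theta/\delta+3))\rfloor$. For $j\ge0$, block $j$ is the interval $(js,(j+1)s]$. Within it, lay out consecutive stages $u=1,2,\dots$ of lengths $\lfloor s2^{-u}\rfloor$, with targets
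$$t_u=\Big\lfloor\kappa^{-1}\log\frac{s2^{-u}}{2c_2}\Big\rfloor.$$

Restart the reflected walk from zero at the beginning of each stage. If it reaches $t_u$ during stage $u$, stop, call that slot $\sigma_j$, and set $b_j=t_u$. If we come to a stage with $t_u<1$ without having stopped, set $\sigma_j=(j+1)s$ and $b_j=0$.

By Lemma 2(4) and Markov's inequality, each attempted stage succeeds with probability at least $1/2$. So the index of the last stage has mean at most 2. Since $b_j$ is at least the target of that stage,
$$\mathbb Eb_j\ge\kappa^{-1}\log D-C,\qquad0\le b_j\le C\log D.$$

Let $w_\nu=1$ if $\nu=\sigma_j$ for some $j$, and $w_\nu=0$ otherwise. Under $\mathbb Q^w$, write $\nu=\sigma_J$.

Put $Z'=\sum_j\mathbb P_\infty(\bar T>js)\ge\gamma/(2s)$. The events $\{js<\bar T\le\sigma_j\}$ are disjoint, so $Z'-1\le Z_w\le Z'$. Also, $b_j$ is independent of $\{\bar T>js\}$. Consequently
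$$Z_w\ge c\gamma/D,\qquad\mathbb E^wb_J\ge\frac{Z'\,\mathbb Eb_0-C\log D}{Z_w}\ge\kappa^{-1}\log D-C.\tag{5}$$

For $\sigma_j<T$, take $g_{\sigma_j}=2^{-\#\{i\ge j:\,\sigma_i<T\}}$. Take $g_\nu=0$ at all other $\nu$. These numbers sum to at most one. The count in the exponent is at most $2+(T-\nu)/s$, which has bounded mean under $\mathbb Q^w$. Lemma 5 gives
$$I^*\,\mathrm{ESADD}\ge\log\gamma-\log D+\mathbb E^w[\theta U+\delta V]-C.\tag{6}$$

**Step 2: every backlogged packet is charged.** At the end of slot $\sigma_j$, at least $b_j$ strong packets sampled in block $j$ are undelivered. Tag the newest $b_j$ of them, breaking ties by sensor index. Let $v_j\le b_j$ be the number of tagged packets not delivered by time $\sigma_j+D/2$.

Let $\mathcal K$ be the set of integers $k$ with $(k-1)s\ge0.6D$ and $(k+1)s\le0.9D$. Its elements are positive and bounded by a constant, and
$$|\mathcal K|\ge0.3D/s-3\ge\theta/\delta.$$
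We claim that on $\mathcal E$,
$$U\ge b_J-v_J,\qquad V\ge\sum_{k\in\mathcal K}v_{J+k}.\tag{7}$$

For the first inequality, the tagged packets of block $J$ are pre-change, and $T\ge\sigma_J+D/2$. Each one delivered by its deadline therefore wastes a slot in $(\nu,T]$.

For the second, $k\in\mathcal K$ implies $0.6D\le\sigma_{J+k}-\sigma_J\le0.9D$. On $\mathcal E$ this gives $\sigma_{J+k}\le T\le\sigma_{J+k}+D/2$. So the $v_{J+k}$ late packets of block $J+k$ were sampled in $(\nu,T]$ and are missing at $T$. Different blocks contribute different packets.

By (B), for $k\in\mathcal K$,
$$\mathbb E^wv_{J+k}=\frac1{Z_w}\sum_{j\ge0}\mathbb E_\infty[v_{j+k};\bar T>\sigma_j]\ge\frac1{Z_w}\sum_{j\ge k}\mathbb E_\infty[v_j;\bar T>\sigma_j]\ge\mathbb E^wv_J-o(1).$$

By (5) and Lemma 7, $\mathbb Q^w(\mathcal E^c)\le CD^{-1/4}$. The right sides of (7) are $O(\log D)$, so their contribution from $\mathcal E^c$ is $o(1)$. Hence
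$$\mathbb E^w[\theta U+\delta V]\ge\theta\,\mathbb E^wb_J+(\delta|\mathcal K|-\theta)\,\mathbb E^wv_J-o(1)\ge\frac\theta\kappa\log D-C.$$
Substitute this into (6) and use $\log D=\log\log\gamma+O(1)$. ∎

## Appendix F: Proof of Proposition 2(b) for $\theta=\kappa$

**Step 1: late packets are rare.** Call slot $k\ge1$ *late* if some strong packet sampled in it is not delivered by time $k+D/2$. Put
$$v=Z_1^{-1}\sum_{k\ge1}\mathbb P_\infty(k\text{ is late},\ \bar T>k).$$
The events $\{\bar T>k\}$ decrease in $k$. Together with (B), this gives for $j\ge0$
$$\mathbb Q^1(\nu-j\text{ is late})\le v,\qquad\mathbb Q^1(\nu+j\text{ is late})\ge v-j/Z_1.$$

On $\mathcal E$, each late slot in $[\nu+0.6D,\nu+0.9D]$ contributes at least one to $V$. Inequality (1) gives $\mathbb E^1V\le CD^{3/4}$, and Lemma 7 gives $\mathbb Q^1(\mathcal E^c)\le CD^{-1/4}$. Therefore
$$(0.3D-1)\big(v-D/Z_1-CD^{-1/4}\big)\le CD^{3/4},$$
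and so $v\le CD^{-1/4}$.

**Step 2: using many backlog levels at once.** Put
$$b^*=\lfloor(\log D)/(20\kappa)\rfloor,\qquad m=\lceil c_1b^*\rceil.$$
For $\nu\ge m$, let $\hat q_\nu=\min(b^*,q_{\nu-m,\nu})$ and $w_\nu=e^{\kappa(\hat q_\nu-b^*)}$. For $\nu<m$, let $w_\nu=0$. This weight satisfies the hypotheses of Lemma 6, and $\bar w\ge D^{-1/20}$. By Lemma 2(3),
$$e^{\kappa b^*}\bar w\ge\sum_{b=1}^{b^*}(e^{\kappa b}-e^{\kappa(b-1)})\,\mathbb P(q_m\ge b)\ge cb^*.$$
Since $\theta=\kappa$, Lemma 6 yields
$$I^*\,\mathrm{ESADD}\ge\log\gamma+\log b^*-\kappa\,\mathbb E^w[\hat q_\nu-U]-C.$$

Suppose $\mathcal E$ holds and no slot in $(\nu-m,\nu]$ is late. Then at least $\hat q_\nu$ pre-change packets are delivered in $(\nu,T]$, so $U\ge\hat q_\nu$. Moreover, $\mathbb Q^w\le(Z_1/Z_w)\,\mathbb Q^1\le2D^{1/20}\,\mathbb Q^1$. Step 1 therefore gives
$$\mathbb E^w[\hat q_\nu-U]\le2b^*D^{1/20}\big(\mathbb Q^1(\mathcal E^c)+mv\big)=o(1).$$
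Finally, $\log b^*=\log\log\log\gamma+O(1)$. ∎

## Appendix G: Proof of Proposition 2(c)

We may assume $\mathrm{CADD}\le D+D^{3/4}$, so that $\mathbb Q^1(\mathcal E^c)\to0$ by Lemma 7. Under every scheduler,
$$V\ge q_{\nu,T}=(N_T-N_\nu)+\max_{\nu\le j\le T}(N_\nu-N_j).$$
After the change, $N$ has zero drift. The first term thus has mean zero by Wald's identity.

The second term is nonnegative, and on $\mathcal E$ it is at least $N_\nu-N_{\nu+\lfloor0.9D\rfloor}$. By the central limit theorem, this difference exceeds $c\sqrt D$ with probability at least $1/4$. Hence $\mathbb E^1V\ge c\sqrt D$, and (1) completes the proof. ∎

## Appendix H: Proof of Theorem 3

We may assume that the delay in question is finite.

(a) Fix $i\in\mathcal H$. For $k>\nu$, let $G_k$ be the event that both of the following hold:

- $A_{n,i}=1$ and $Y_n=0$ for $k\le n\le k+2j$;
- $\sum_{n=k+2j+1}^{t}\big(\sum_lA_{n,l}-Y_n\big)\ge0$ for all $t>k+2j$.

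The link is overloaded, so $G_k$ has a probability $\pi_j>0$ that does not depend on $k$. It is independent of $\mathcal F_{k-1}$.

On $G_k$, the packet of sensor $i$ from slot $k$ is not delivered by slot $k+2j$. From then on, at least $j$ packets sampled in slot $k+j$ or later are always undelivered. That packet is therefore never delivered. Since $\{T\ge k\}\in\mathcal F_{k-1}$,
$$\mathbb E^1V\ge\mathbb E^1\sum_{k=\nu+1}^T\mathbf 1_{G_k}=\pi_j\,\mathbb E^1[T-\nu].$$
By (1), $(I^*-\delta\pi_j)\,\mathbb E^1[T-\nu]\ge\log\gamma-C$. This proves (a).

(b) Fix $\zeta>0$ with $\zeta<(p_1-r_H)/4$ and $\kappa\zeta\le I^*/4$. Put $b=\lfloor\zeta D\rfloor$, $m=\lceil c_1b\rceil$ and $n=\lfloor D/4\rfloor$. Use the weight $w_\nu=\mathbf 1\{\nu\ge m,\ q_{\nu-m,\nu}\ge b\}$.

Lemma 2(3) gives $\bar w\ge ce^{-\kappa b}$. So Lemma 6 applies and $Z_w\ge c\gamma^{3/4}$. Inequality (2) with $y=I^*D/4$ then shows that $\mathbb Q^w(T-\nu\le n)\to0$.

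At least $b$ stale strong packets are undelivered at time $\nu$. Either all of them are delivered by $\nu+n$, or strict priority forces every transmission in $(\nu,\nu+n]$ to be a strong packet. Thus
$$U_{\nu,\nu+n}\ge\min(b,\,N_\nu-N_{\nu+n}).$$
By the law of large numbers and the choice of $\zeta$, the minimum equals $b$ with probability tending to one. Hence $\mathbb E^wU\ge(1-o(1))b$, and Lemma 6 gives
$$I^*\,\mathrm{ESADD}\ge\log\gamma+(\theta-\kappa-o(1))\,\zeta D.\qquad∎$$
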